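\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\atmost}{\constraint{AtMostNValue}\xspace}
\newcommand{\atleast}{\constraint{AtLeastNValue}\xspace}
\newcommand{\tally}{\constraint{Tally}\xspace}
\newcommand{\rng}{\mathit{range}}
\newcommand{\card}{\mathit{card}}
\newcommand{\exc}{\mathit{ex}}
\newcommand{\own}{\mathit{own}}
\newcommand{\oth}{\mathit{other}}
\newcommand{\pos}{\mathit{pos}}

\begin{document}

\title{Upper and lower bounds on the size of decompositions of the \nvalue constraint}
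\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many constraints are needed to decompose \nvalue without losing
bound consistency. For $n$ variables and $d$ values, Bessiere, Katsirelos,
Narodytska, Quimper and Walsh used $O(nd^2)$. Let $m=\min(n,d)$. We show that
$O(nd\log m)$ constraints of arity at most three suffice. They enforce bound or
range consistency in $O(nd^2+ndm\log n)$ time down a branch of the search tree.
We also prove that $\Omega(nm/\log^2 n)$ constraints are necessary, if the
constraints have fixed arity and are propagated to bound or range consistency.
This lower bound allows arbitrary relations and arbitrarily large domains for
the introduced variables. For $d=O(n)$, the two bounds agree up to a factor
polylogarithmic in $n$. It also follows that, for bound consistency, \nvalue is
algorithmically global with respect to space, as those authors suggested.
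\end{abstract}

\sloppy
\section{Introduction}

A solver can support a global constraint with a dedicated propagator, or with a
decomposition into small constraints. Decompositions are easier to add to a
solver, so it is natural to ask what is lost by using them \cite{tobe}. Sometimes
the loss is pruning. For instance, unit propagation on a polynomial number of
clauses cannot enforce domain consistency on \alldiff \cite{circuit}. Bound
consistency is different. Polynomial decompositions achieve it on \alldiff
\cite{alldiffdec}, and the question becomes how large they have to be.

In this paper, we study this question for \nvalue, which counts the distinct
values taken by $n$ variables with values in $[1,d]$. Bessiere, Katsirelos,
Narodytska, Quimper and Walsh \cite{source} gave a decomposition of size
$O(nd^2)$. Down a branch of the search tree, it enforces bound consistency in
$O(nd^2)$ time and range consistency in $O(nd^3)$ time. We know of no smaller
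decomposition of \nvalue with this pruning. They suggested that \nvalue is
\emph{global with respect to space}: no decomposition prunes as much as the
propagator in as little space. They also pointed out that their results, being
upper bounds, do not prove this.

We reduce the size by a factor of almost $d$, and we prove a lower bound. The
table summarizes the results for \nvalue and for its upper half, \atmost.
Throughout, $m=\min(n,d)$.

\begin{center}
{\small
\begin{tabular}{|l|c|c|c|}
\hline
 & size & time, bound cons. & time, range cons.\\ \hline
\atmost, \cite{source} & $O(nd^2)$ & $O(nd^2)$ & $O(nd^2)$\\
\atmost, Theorem \ref{thm:atmost} & $O(nm)$ & $O(ndm)$ & $O(ndm)$\\ \hline
\nvalue, \cite{source} & $O(nd^2)$ & $O(nd^2)$ & $O(nd^3)$\\
\nvalue, Theorem \ref{thm:nvalue} & $O(nd\log m)$ & $O(nd^2+ndm\log n)$ & $O(nd^2+ndm\log n)$\\ \hline
Both, Theorem \ref{thm:lower} & $\Omega(nm/\log^2 n)$ & & \\ \hline
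\end{tabular}}
\end{center}

For $d=n$, the size thus falls from $O(n^3)$ to $O(n^2\log n)$, and
$\Omega(n^2/\log^2 n)$ is necessary. The lower bound covers every decomposition
into constraints of fixed arity that are propagated to bound or range
consistency. It puts no limit on the relations, on the domains of the introduced
variables, or on the propagation time. A propagator needs only $O(n)$ integers,
so \nvalue is indeed global with respect to space. The same lower bound holds
for \atleast and \alldiff when $d\geq n^2$.

One entry of the table can be worse than before. Our time for bound consistency
on \nvalue exceeds $O(nd^2)$ by up to a factor $\log n$. The earlier bound
assumes an optimal propagator for sums of $n$ terms, while ours uses only binary
and ternary constraints. If one simple counting constraint is likewise given its
own propagator, our time is $O(nd^2)$ for both consistencies.

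\section{Background}

Variables have finite integer domains. The \emph{range} of a variable $W$ is
$\rng(W)=[\min(W),\max(W)]$. A \emph{bound support} of a constraint is a
satisfying assignment in which each variable lies in its range. The constraint
is \emph{bound consistent} (BC) if both bounds of each of its variables belong
to bound supports. It is \emph{range consistent} (RC) if every value in the
domains of its variables does. \emph{Propagation} is a sequence of steps, each
removing a value that has no bound support in some constraint. Enforcing BC or
RC on a set of constraints is propagation in this sense, and so is unit
propagation on clauses. A solution that lies in the current domains survives
every step.

A \emph{decomposition} of a global constraint is a set of constraints of fixed
arity, over the original variables and some introduced ones, whose solutions
project exactly onto those of the global constraint. Its \emph{size} is its
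number of constraints. It \emph{achieves} BC (RC) if, whatever the domains of
the original variables, propagating it either fails or leaves the global
constraint BC (RC). Enforcing a consistency on a decomposition never prunes more
than enforcing it on the global constraint. Indeed, suppose the global constraint
is BC (RC), and give each introduced variable the values it takes in extensions
of bound supports. Every constraint of the decomposition is then BC (RC).

In our decompositions, introduced variables are stored by their two bounds, and
BC is enforced on every constraint. To achieve RC, we also let certain
constraints \emph{filter fully} an original variable, that is, remove all its
values that lack a bound support. As in \cite{source}, time is summed down a
branch of the search tree, and a constraint is woken at most once for each change
to one of its variables. The order of wake-ups is arbitrary. Space does not
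include the trail kept for backtracking.

A constraint is \emph{algorithmically global with respect to space}, for a given
consistency, if no decomposition achieves that consistency in the space
complexity of its propagator \cite{tobe,source}. Logarithms are in base 2.

\section{\nvalue constraint}

Let $\card(X)$ be the number of distinct values in an assignment of
$X_1,\ldots,X_n$. The constraint $\nvalue([X_1,\ldots,X_n],N)$, due to Pachet
and Roy \cite{pachet}, states that $\card(X)=N$. Its two halves are \atmost,
which states that $\card(X)\leq N$, and \atleast, which states that
$\card(X)\geq N$. We assume that $n,d\geq 2$ and $X_i\in[1,d]$. We also assume
that $N\in[1,m]$, since $\card(X)$ always lies in this interval.

\begin{myexample}
Let $n=d=5$, with $X_1,X_2,X_3\in[1,2]$, $X_4\in[4,5]$ and $X_5\in[2,4]$. These
variables take between 2 and 4 distinct values. If $N=2$, then $X_5=3$ has no
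bound support. If $N=4$, then $X_5=2$ has none.
\end{myexample}

The two halves can be treated separately. For BC this is Theorem 2 of
\cite{source}, which builds on \cite{filtering}. We recall the argument, as we
need it for RC too.

\begin{mylemma}[after \cite{source}]\label{lem:split}
A value that has a bound support in \atmost and a bound support in \atleast has
a bound support in \nvalue.
\end{mylemma}
\myproof
Narrow the variable concerned to this value. There are assignments $S$ and $S'$
of $X_1,\ldots,X_n$ within their ranges such that $\card(S)\leq\max(N)$ and
$\card(S')\geq\min(N)$. Turn $S$ into $S'$ one variable at a time. Each change
alters $\card$ by at most 1. So the first assignment in this sequence with
$\card\geq\min(N)$ has $\card\in\rng(N)$.
\myqed

\section{\atmost constraint}

The decomposition in \cite{source} has a variable for each interval of values.
We instead introduce variables $V_1,\ldots,V_m\in[1,d+1]$, meant to list the used
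values in increasing order, followed by copies of $d+1$. With the constants
$V_0=0$ and $V_{m+1}=d+1$, we post:
\begin{align}
& X_i\leq V_k \ \vee\ V_{k+1}\leq X_i && \forall\, 1\leq i\leq n,\ 0\leq k\leq m \label{eq:gap}\\
& N\geq k \ \vee\ V_k=d+1 && \forall\, 1\leq k\leq m \label{eq:end}
\end{align}
The upper bounds of the $V_k$ then perform the usual left-to-right greedy sweep
for hitting a set of intervals, and their lower bounds perform the opposite
sweep. Such sweeps also underlie Beldiceanu's propagator \cite{beldiceanu}.

\begin{myexample}
Since $X_1>V_0$, constraints \eqref{eq:gap} give $V_1\leq 2$. Then $X_4>V_1$, so
$V_2\leq 5$, and \eqref{eq:end} gives $N\geq 2$. Suppose now that $N=2$. Then
$V_3=6>X_4$, so $V_2\geq 4$. The value $X_5=3$ lies strictly between $V_1$ and
$V_2$, and full filtering removes it.
\end{myexample}

\begin{mytheorem}\label{thm:atmost}
Constraints \eqref{eq:gap} and \eqref{eq:end} are a decomposition of \atmost of
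size $O(nm)$. It achieves BC, and it achieves RC if constraints \eqref{eq:gap}
filter the $X_i$ fully. Either takes $O(ndm)$ time down a branch of the search
tree.
\end{mytheorem}
\myproof
Every solution of \atmost extends to the $V_k$, by giving them their intended
values.

Suppose that \eqref{eq:gap} and \eqref{eq:end} are BC. Write $g_k=\min(V_k)$,
$h_k=\max(V_k)$ and $p=\max(N)$. We have $g_{p+1}=d+1$, by \eqref{eq:end} or
because $p=m$. Two facts hold for each $X\in\{X_1,\ldots,X_n\}$.
\begin{itemize}
\item[(A)] If $1\leq k\leq m+1$ and $\min(X)\leq h_k$, then $\rng(X)$ contains
one of $h_1,\ldots,h_k$.
\item[(B)] If $1\leq k\leq p$ and $\max(X)\geq g_k$, then $\rng(X)$ contains one
of $g_k,\ldots,g_p$.
\end{itemize}
For (A), take the least $j$ with $h_j\geq\min(X)$, so that $1\leq j\leq k$. Then
$X\leq V_{j-1}$ is impossible, and BC on \eqref{eq:gap} gives $h_j\leq\max(X)$.
For (B), take the greatest $j\leq p$ with $g_j\leq\max(X)$, so that $j\geq k$.
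Then $V_{j+1}\leq X$ is impossible, and BC gives $g_j\geq\min(X)$.

We first consider $N$. Let $p_0=\min(N)$. We have $h_{p_0+1}=d+1$, because $p_0$
has a bound support in \eqref{eq:end} or because $p_0=m$. By (A), the range of
every $X_i$ contains one of $h_1,\ldots,h_{p_0}$. Hence some assignment within
the ranges uses at most $p_0$ values, and it supports every value of $N$.

Now let $v\in\rng(X_i)$ have a bound support in each constraint \eqref{eq:gap} on
$X_i$. Take the least $k$ with $h_k\geq v$, so that $1\leq k\leq p+1$. As
$v>h_{k-1}$, we must have $v\geq g_k$, and so $k\leq p$. Consider the $p$ values
\[
h_1,\ldots,h_{k-1},\ v,\ g_{k+1},\ldots,g_p .
\]
A range that lies wholly below $v$ satisfies the premise of (A) and misses $h_k$,
so it contains one of $h_1,\ldots,h_{k-1}$. A range that lies wholly above $v$
satisfies the premise of (B) and misses $g_k$, so it contains one of
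$g_{k+1},\ldots,g_p$. Every other range contains $v$. Thus $X_i=v$ has a bound
support in \atmost. This applies to the bounds of $X_i$ and, under full
filtering, to all its values. Applied to singleton domains, the argument also
shows that every solution of \eqref{eq:gap} and \eqref{eq:end} satisfies \atmost.

There are $O(nm)$ constraints. Each is woken $O(d)$ times and updates bounds in
constant time. Under full filtering, a constraint \eqref{eq:gap} also removes
the values strictly between $h_k$ and $g_{k+1}$. This interval only grows, so
the removals cost $O(d)$ per constraint down a branch.
\myqed

\section{Counting at many thresholds}\label{sec:tally}

For \atleast we need the number of variables inside each interval of values.
With one sum per interval, as in \cite{source}, this takes $O(nd^2)$ space. We
will share the work between all the intervals with the same left end.

Let $b$ be the least power of two with $b\geq m$. For $Y_1,\ldots,Y_n\in[0,b]$,
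the constraint $\tally([Y_1,\ldots,Y_n],[H_1,\ldots,H_b])$ states that
\[
H_s=|\{i\mid Y_i\geq s\}| \qquad \forall\, 1\leq s\leq b .
\]
To decompose it, we pad the $Y_i$ with zeros and split them into
$\lceil n/b\rceil$ groups of $b$ variables. As $b<2n$, this gives fewer than $3n$
variables. We sort each group, turn the sorted list into counts, and add up the
counts of the groups.

\paragraph{Sorting.}
There are sorting networks on $b$ inputs with $O(b\log b)$ comparators
\cite{aks}. We use one for each group. Each wire is a variable in $[0,b]$, and
each comparator is a pair of constraints $A'=\max(A,B)$ and $B'=\min(A,B)$. Call
the outputs $S_1\geq\cdots\geq S_b$.

\paragraph{Transposing.}
We want the number $G_s$ of variables in the group that are at least $s$. It is
determined by the equivalences $G_s\geq k\iff S_k\geq s$. Posting these directly
would take $b^2$ constraints. We route them through $O(b\log b)$ binary
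constraints instead.

Consider the cells $(k,s)\in[0,b-1]^2$, ordered componentwise. Call $(k,s)$
\emph{filled} if $S_{k+1}\geq s+1$. The filled cells are closed downwards. Row
$k$ has $S_{k+1}$ of them, and column $s$ has $G_{s+1}$. We pass from rows to
columns through $2\log b+1$ \emph{layers}, shifting by powers of two as in a
barrel shifter. The layers are indexed, in order, by
\[
(\alpha,\beta)=(1,b),(1,b/2),\ldots,(1,1),(2,1),\ldots,(b,1).
\]
In layer $(\alpha,\beta)$, the cell $(k,s)$ has the label
$\alpha\lfloor k/\alpha\rfloor-\beta\lfloor s/\beta\rfloor$. The cells with a
common label form a \emph{line}. Lines have the following properties.
\begin{itemize}
\item The lines of the first layer are the rows, and those of the last layer are
the columns. Labels lie strictly between $-b$ and $b$, so a layer has fewer than
$2b$ lines.
\item If $\alpha=1$, the line with label $t$ consists of the cells
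$(t+\beta\lfloor s/\beta\rfloor,s)$ for $s$ in some interval. If $\beta=1$, it
consists of the cells $(k,\alpha\lfloor k/\alpha\rfloor-t)$ for $k$ in some
interval. So a line $P$ is totally ordered and has at most $b$ cells. We write
$\pos_P(z)\in[1,|P|]$ for the position of the cell $z$ in $P$. Cells and
positions are computed from each other in constant time.
\item From one layer to the next, each label is unchanged or drops by a fixed
amount, namely $\beta/2$ in the first half and $\alpha$ in the second. So a line
meets at most two lines of the next layer.
\end{itemize}
Each line $P$ of each layer has a variable $L_P\in[0,|P|]$, meant to count its
filled cells. The variable of row $k$ in the first layer is $S_{k+1}$, and that
of column $s$ in the last layer is $G_{s+1}$. For any two lines $P$ and $Q$ that
meet and lie in consecutive layers, we post one binary constraint:
\begin{equation}\label{eq:link}
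\bigwedge_{z\in P\cap Q}\bigl(L_P\geq\pos_P(z)\iff L_Q\geq\pos_Q(z)\bigr)
\end{equation}
This constraint is specified by a layer and two labels, so it needs no table.

\paragraph{Adding.}
For each $s$, we make $H_s$ the sum of the variables $G_s$ of all the groups,
using a balanced tree of ternary sums. A node above $t$ groups has the domain
$[0,tb]$.

\medskip
The next lemma gives the properties we need. Its treatment of comparators is the
known argument for Boolean sorting networks \cite{een,asin}, applied at each
threshold.

\begin{mylemma}\label{lem:tally}
These constraints are a decomposition of \tally of size $O(n\log b)$. Enforcing
BC on them takes $O(nb\log n)$ time down a branch, with $O(1)$ integers stored
per constraint. Suppose they are BC. Let $1\leq s\leq b$ and
$J=\{i\mid\min(Y_i)\geq s\}$. Then:
\begin{itemize}
\item[(a)] $\min(H_s)\geq|J|$;
\item[(b)] if $\max(H_s)\leq|J|$, then $\max(Y_i)<s$ for every $i\notin J$.
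\end{itemize}
\end{mylemma}
\myproof
Every assignment of the $Y_i$ extends to a solution. Indeed, the filled cells of
a line form an initial segment of it. So, with the intended values, both sides of
an equivalence in \eqref{eq:link} say that $z$ is filled. Conversely, in any
solution, following the cell $(k-1,s-1)$ through the layers gives
$S_k\geq s\iff G_s\geq k$. Hence the $G_s$ and the $H_s$ have their intended
values.

If a constraint \eqref{eq:link} is BC, then each of its equivalences holds
between $\min(L_P)$ and $\min(L_Q)$, and between $\max(L_P)$ and $\max(L_Q)$.
For instance, if $\min(L_P)\geq\pos_P(z)$, then the support of $\min(L_Q)$ shows
that $\min(L_Q)\geq\pos_Q(z)$. These conditions also imply BC, because the two
minima then form a support and so do the two maxima. Following a cell through the
layers, we see that BC gives, for all $k,s\in[1,b]$,
\begin{equation}\label{eq:transpose}
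\min(S_k)\geq s\iff\min(G_s)\geq k,\qquad
\max(S_k)\geq s\iff\max(G_s)\geq k .
\end{equation}

Fix $s$. Call a wire \emph{high} if its minimum is at least $s$, and \emph{low}
if its maximum is below $s$. Mark the inputs $Y_i$ with $i\in J$. At each
comparator, mark the larger output if some input is marked, and the smaller
output if both are. By induction, BC makes every marked wire high. The marks are
a run of the sorting network on a 0/1 input. So in a group with $j$ marked
inputs, the marked outputs are exactly $S_1,\ldots,S_j$. By
\eqref{eq:transpose}, $\min(G_s)\geq j$. Hence the minimum of each node of the
tree of sums is at least the number of marked inputs below it. This proves (a).

Suppose that $\max(H_s)\leq|J|$. Going down the tree, BC makes the maximum of
each node at most the number of marked inputs below it. In a group with $j$
marked inputs we get $\max(G_s)\leq j$. By \eqref{eq:transpose}, the unmarked
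outputs $S_{j+1},\ldots,S_b$ are low. We go backwards through the comparators to
show that every unmarked wire is low. If no input of a comparator is marked, its
larger output is low, so both inputs are low. If exactly one input is marked,
that input is high and the smaller output is low, so the other input is low. If
both are marked, there is nothing to show. This proves (b).

Each group has $O(b\log b)$ constraints and the trees have $O(n)$ in all, which
gives the size. The constraints of a comparator are woken $O(b)$ times, at
constant cost. To propagate \eqref{eq:link}, we remember the last bounds seen.
When a bound of $L_P$ moves, we visit the cells of $P$ that it has passed. For
each one that lies in $Q$, we update the corresponding bound of $L_Q$. We treat
$L_Q$ symmetrically. This enforces the conditions for BC found above, in $O(b)$
time down a branch. The groups therefore cost $O(nb\log b)$ in total. Each of the
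$b$ trees has $O(\log n)$ levels, and the domain sizes on a level add up to
$O(n)$. So the trees cost $O(nb\log n)$.
\myqed

\section{\atleast constraint}

For each left end $l\in[1,d]$, let $\varphi_l(x)=l+b-x$ if $l\leq x<l+b$, and
$\varphi_l(x)=0$ otherwise. Call an interval $[l,u]\subseteq[1,d]$ \emph{short}
if it has at most $b$ values. For a short interval,
\[
x\in[l,u]\iff\varphi_l(x)\geq l+b-u .
\]
One \tally constraint thus counts the variables in all the short intervals that
start at $l$. We introduce variables $Y_{il}\in[0,b]$ and $H_{ls}$, and write
$C_{lu}$ for $H_{l,\,l+b-u}$. As in \cite{source}, we then bound the number of
repetitions of values. The variable $E_j\in[0,n]$ is meant to count the
repetitions in $[1,j]$, and $E_0=0$. We post:
\begin{align}
& Y_{il}=\varphi_l(X_i) && \forall\, 1\leq i\leq n,\ 1\leq l\leq d \label{eq:chan}\\
& \tally([Y_{1l},\ldots,Y_{nl}],[H_{l1},\ldots,H_{lb}]) && \forall\, 1\leq l\leq d \label{eq:tally}\\
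& E_{j-1}\leq E_j && \forall\, 1\leq j\leq d \label{eq:mono}\\
& E_{l-1}+C_{lu}-(u-l+1)\leq E_u && \forall\ \mbox{short } [l,u] \label{eq:excess}\\
& N+E_d\leq n \label{eq:total}
\end{align}
Each constraint \eqref{eq:tally} stands for its decomposition from Section
\ref{sec:tally}.

\begin{myexample}
The ranges of $X_1$, $X_2$ and $X_3$ lie in $[1,2]$, so $C_{12}\geq 3$.
Constraints \eqref{eq:mono} to \eqref{eq:total} give $E_2\geq 1$, $E_5\geq 1$
and $N\leq 4$. Suppose now that $N=4$. The same constraints give $E_5\leq 1$,
$E_2\leq 1$ and $C_{12}\leq 3$. By Lemma \ref{lem:tally}(b), $Y_{51}<b-1$.
Constraint \eqref{eq:chan} then removes 2 from $X_5$.
\end{myexample}

Let $c(l,u)$ be the number of variables $X_i$ whose range lies in $[l,u]$. The
\emph{excess} of this interval is $\exc(l,u)=c(l,u)-(u-l+1)$. Let $\delta$ be the
greatest total excess of a family of disjoint intervals, the empty family being
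allowed. We use a standard consequence of Hall's theorem.

\begin{mylemma}\label{lem:hall}
The greatest value of $\card(X)$ within the ranges is $n-\delta$. Moreover,
$\delta$ is attained by a family of short intervals.
\end{mylemma}
\myproof
The greatest value of $\card(X)$ is the size of a maximum matching of variables
to values in their ranges. By the deficiency form of Hall's theorem \cite{ore},
this size is $n-\max_I(|I|-|R(I)|)$, where $I$ runs over the sets of variables
and $R(I)$ is the union of their ranges. Given $I$, the maximal intervals of
$R(I)$ have total excess at least $|I|-|R(I)|$. Given a family of disjoint
intervals, let $I$ consist of the variables whose range lies in one of them.
Then $|I|-|R(I)|$ is at least the total excess. So the two maxima agree. Finally,
intervals without positive excess can be dropped, and the others have at most
$\min(n-1,d)\leq b$ values.
\myqed

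\begin{mytheorem}\label{thm:atleast}
Constraints \eqref{eq:chan} to \eqref{eq:total} are a decomposition of \atleast
of size $O(nd\log m)$. It achieves BC, and it achieves RC if constraints
\eqref{eq:chan} filter the $X_i$ fully. Either takes $O(nd^2+ndm\log n)$ time
down a branch of the search tree.
\end{mytheorem}
\myproof
Given a solution of \atleast, let $E_j$ be the number of variables with a value
in $[1,j]$, minus the number of values used in $[1,j]$. With the values that
\eqref{eq:chan} and \eqref{eq:tally} determine, this satisfies all the
constraints.

Suppose that the constraints are BC. For a short interval $[l,u]$, BC on
\eqref{eq:chan} gives
\[
\rng(X_i)\subseteq[l,u]\iff\min(Y_{il})\geq l+b-u .
\]
So Lemma \ref{lem:tally} applies with $s=l+b-u$ and $|J|=c(l,u)$. In particular,
$\min(C_{lu})\geq c(l,u)$. BC on \eqref{eq:excess} then gives
\begin{equation}\label{eq:chain}
\min(E_u)\geq\min(E_{l-1})+\exc(l,u),\quad
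\max(E_{l-1})\leq\max(E_u)-\exc(l,u).
\end{equation}
By \eqref{eq:mono}, both bounds of $E_j$ are non-decreasing in $j$. We can
therefore chain the inequalities \eqref{eq:chain} along any family of disjoint
short intervals.

We first consider $N$. Chaining along a family that attains $\delta$ gives
$\min(E_d)\geq\delta$. By \eqref{eq:total}, $\max(N)\leq n-\delta$. By Lemma
\ref{lem:hall}, every value of $N$ has a bound support. Applied to singleton
domains, this also shows that every solution of the decomposition satisfies
\atleast.

Now let $v\in\rng(X_i)$ have no bound support in \atleast. We show that it has
none in some constraint \eqref{eq:chan}. Apply Lemma \ref{lem:hall} with the
range of $X_i$ narrowed to $v$. It gives a family of disjoint short intervals
whose total excess, after the narrowing, is greater than $n-\min(N)$. Before the
narrowing, their total excess is at most $\delta\leq n-\min(N)$. The narrowing
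adds 1 to the excess of the intervals that contain $v$ but not $\rng(X_i)$, and
affects no others. Hence the family has exactly one such interval $[l,u]$.

Let $e_L$ and $e_R$ be the total excesses of the members of the family to the
left and to the right of $[l,u]$. In terms of the actual ranges,
\[
e_L+\exc(l,u)+e_R\ \geq\ n-\min(N).
\]
Chaining \eqref{eq:chain} and using \eqref{eq:total}, we get
$\min(E_{l-1})\geq e_L$ and $\max(E_u)\leq n-\min(N)-e_R$. BC on
\eqref{eq:excess} now gives
\begin{align*}
\max(C_{lu}) &\leq \max(E_u)-\min(E_{l-1})+(u-l+1)\\
&\leq \exc(l,u)+(u-l+1)\ =\ c(l,u).
\end{align*}
As $\rng(X_i)\not\subseteq[l,u]$, Lemma \ref{lem:tally}(b) gives
$\max(Y_{il})<l+b-u\leq\varphi_l(v)$. So $v$ has no bound support in
$Y_{il}=\varphi_l(X_i)$. It is therefore not a bound of $X_i$ and, under full
filtering, not in its domain.

By Lemma \ref{lem:tally}, the $d$ constraints \eqref{eq:tally} have total size
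$O(nd\log m)$ and take $O(ndm\log n)$ time. Each of the $nd$ constraints
\eqref{eq:chan} is woken $O(d)$ times and updates bounds in constant time. The
values of $X_i$ that it excludes form at most three intervals, which only grow.
So these constraints take $O(nd^2)$ time, even with full filtering. The remaining
$O(dm)$ constraints are each woken $O(n)$ times, at constant cost.
\myqed

We can now put the two halves together.

\begin{mytheorem}\label{thm:nvalue}
\nvalue has a decomposition into $O(nd\log m)$ constraints of arity at most
three, whose introduced variables have $O(n+d)$ values each. It achieves BC, and
it achieves RC if constraints \eqref{eq:gap} and \eqref{eq:chan} filter the $X_i$
fully. Either takes $O(nd\log m)$ space, and $O(nd^2+ndm\log n)$ time down a
branch of the search tree.
\end{mytheorem}
\myproof
Post the decompositions of Theorems \ref{thm:atmost} and \ref{thm:atleast}. At a
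common fixed point, both halves are BC (RC). By Lemma \ref{lem:split}, so is
\nvalue. Each constraint and each introduced variable stores $O(1)$ integers,
and the domains of the $X_i$ take $O(nd)$ space.
\myqed

Both logarithms come from decomposing \tally. Only properties (a) and (b) of
Lemma \ref{lem:tally} were used for pruning, and a propagator that is told which
variable has changed can enforce them directly. It keeps the counter $|J|$ for
each threshold $s$. It scans the $Y_i$ once for each $s$, when this counter
first equals $\max(H_s)$. This takes $O(n)$ space and $O(nb)$ time down a branch.
With this one primitive of unbounded arity, BC and RC on \nvalue take $O(nd)$
space and $O(nd^2)$ time.

\section{Lower bound}

We now show that no decomposition can have many fewer than $nm$ constraints. The
proof uses only a very simple kind of inference. We single out variables
$X_1,\ldots,X_\rho$, indexed by \emph{rows}, and variables $T_1,\ldots,T_q$,
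indexed by \emph{columns}. For each row $i$ and column $c$, we set up a test in
which assigning $X_i$ must move a bound of $T_c$.

A constraint on integer variables can take part in many tests, so we cannot just
charge one constraint to each test. However, each bound of a variable orders the
tests by how far they move it. A solution that is compatible with one test also
satisfies the weaker bounds derived in other tests. We use this to cut off
$T_c$ from $X_i$ whenever few constraints serve column $c$.

\subsection{Systems of tests}

Consider a global constraint whose variables include $X_1,\ldots,X_\rho$ and
$T_1,\ldots,T_q$, where $\rho,q\geq 1$ and $\rho+q\leq n$. A \emph{system of
tests} gives, for each row $i$ and column $c$, domains $D_{ic}$ for the variables
of the constraint. Write $t_{ic}$ for the minimum of $T_c$ in $D_{ic}$. We
require two properties for all $i$ and $c$.
\begin{itemize}
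\item[(T1)] $D_{ic}$ contains a solution, but $T_c=t_{ic}$ has no bound support
in $D_{ic}$.
\item[(T2)] Let $f$ be any partial function from the rows to the columns other
than $c$. Then there is a solution with $T_c=t_{ic}$ that lies in $D_{j,f(j)}$
whenever $f(j)$ is defined, and lies in $D_{ic}$ on every variable except $X_i$.
\end{itemize}

\begin{mylemma}\label{lem:tests}
Suppose a global constraint has a system of tests. Consider a decomposition into
$M$ constraints of arity at most $r$. If, for all $i$ and $c$, propagation from
$D_{ic}$ can remove $t_{ic}$ from $T_c$, then
\[
M\ \geq\ \frac{\rho q}{15\,r^2\log^2 n}.
\]
\end{mylemma}
\myproof
For each test $(i,c)$, fix a sequence of propagation steps that removes $t_{ic}$
from $T_c$. It starts from $D_{ic}$ and from the initial domains of the introduced
variables. We call it \emph{run} $(i,c)$. By (T1), it empties no domain.

A \emph{signed variable} $\sigma$ is $W$ or $-W$, for a variable $W$ of the
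decomposition. Let $w_\sigma(i,c)$ be the lower bound of $\sigma$ at the end of
run $(i,c)$, that is, $\min(W)$ or $-\max(W)$. Propagation preserves solutions.
So for every solution $\pi$ of the decomposition,
\begin{equation}\label{eq:sound}
\pi \mbox{ lies in } D_{jc'}\quad\Longrightarrow\quad
\pi(\sigma)\geq w_\sigma(j,c')\ \mbox{ for all } \sigma .
\end{equation}

\emph{Step 1: each constraint serves few columns.}
For a signed variable $\sigma$, a column $c$ and an integer $\theta$, define
\begin{align*}
\own_\sigma(c,\theta)&=|\{j\mid w_\sigma(j,c)\geq\theta\}|,\\
\oth_\sigma(c,\theta)&=|\{j\mid w_\sigma(j,c')\geq\theta\mbox{ for some }c'\neq c\}|.
\end{align*}
Say that $\sigma$ is \emph{devoted} to $c$ if
$\own_\sigma(c,\theta)>2\,\oth_\sigma(c,\theta)$ for some $\theta$. Suppose that
$\sigma$ is devoted to distinct columns $c_1,\ldots,c_k$, with thresholds
$\theta_1\geq\cdots\geq\theta_k$. Then $\own_\sigma(c_1,\theta_1)\geq 1$ and, for
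$1\leq a<k$,
\[
\own_\sigma(c_{a+1},\theta_{a+1})\ >\ 2\,\oth_\sigma(c_{a+1},\theta_{a+1})
\ \geq\ 2\,\own_\sigma(c_a,\theta_a).
\]
Hence $2^k-1\leq\rho<n$, and so $k\leq\log n$.

Let $U_c$ consist of $T_c$ and of every variable $W$ such that $W$ or $-W$ is
devoted to $c$. A variable belongs to at most $2\log n+1\leq 3\log n$ of these
sets. Let $K_c$ be the set of constraints that involve a variable of $U_c$. Then
\begin{equation}\label{eq:count}
\sum_{c=1}^q|K_c|\ \leq\ 3rM\log n .
\end{equation}
It remains to show that $5r|K_c|\log n\geq\rho$ for every $c$, since the lemma
then follows from \eqref{eq:count}. So fix $c$, and suppose that
$5r|K_c|\log n<\rho$.

\emph{Step 2: choosing a row.}
Let $F$ contain $W$ and $-W$ for each variable $W\notin U_c$ that occurs in
$K_c$. Then $|F|\leq 2r|K_c|$. For $\sigma\in F$ and a row $i$, let
\[
B_\sigma(i)=\{j\mid w_\sigma(j,c')\geq w_\sigma(i,c)\mbox{ for some }c'\neq c\}.
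\]
List the rows by non-increasing $w_\sigma(\cdot,c)$. If $i$ is in position $t$,
then $\own_\sigma(c,w_\sigma(i,c))\geq t$. As $\sigma$ is not devoted to $c$, we
get $|B_\sigma(i)|\geq t/2>0$. Since $1/t\leq\log(1+1/t)$ for $t\geq 1$,
\[
\sum_{i=1}^{\rho}\ \sum_{\sigma\in F}\frac{1}{|B_\sigma(i)|}
\ \leq\ |F|\sum_{t=1}^{\rho}\frac{2}{t}
\ \leq\ 2|F|\log(\rho+1)\ \leq\ 4r|K_c|\log n .
\]
So the inner sum exceeds 1 for at most $4r|K_c|\log n$ rows $i$. Also, $X_i$
occurs in $K_c$ for at most $r|K_c|$ rows $i$. Together these are fewer than
$\rho$ rows. We can therefore fix a row $i$ such that $X_i$ does not occur in
$K_c$ and
\[
\sum_{\sigma\in F}\frac{1}{|B_\sigma(i)|}\ \leq\ 1 .
\]

\emph{Step 3: choosing a solution.}
Order the sets $B_\sigma(i)$, $\sigma\in F$, by non-decreasing size. The $k$th
set has at least $k$ elements, since otherwise the first $k$ terms of the last
sum would already exceed 1. So we can greedily pick distinct rows
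$j_\sigma\in B_\sigma(i)$. For each $\sigma\in F$, let $f(j_\sigma)\neq c$ be a
column with $w_\sigma(j_\sigma,f(j_\sigma))\geq w_\sigma(i,c)$. As the rows are
distinct, $f$ is a partial function. Take the solution given by (T2), and extend
it to a solution $\pi$ of the decomposition. By \eqref{eq:sound},
\[
\pi(\sigma)\ \geq\ w_\sigma(j_\sigma,f(j_\sigma))\ \geq\ w_\sigma(i,c)
\qquad\forall\,\sigma\in F .
\]
Thus, for each variable $W\notin U_c$ that occurs in $K_c$, the value $\pi(W)$
lies in the range of $W$ at the end of run $(i,c)$. Ranges only shrink, so it
lies in that range throughout the run.

\emph{Step 4: the contradiction.}
We claim that, throughout run $(i,c)$, every $W\in U_c\setminus\{X_i\}$ keeps
$\pi(W)$ in its domain. This holds at the start, by (T2) for the original
variables and because $\pi$ is a solution for the introduced ones. Consider a
step that removes a value from such a variable $W$. It uses a constraint of
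$K_c$, which does not involve $X_i$. Each variable of this constraint has its
value under $\pi$ in its current range. This holds by induction for the variables
in $U_c$, and by Step 3 for the others. So $\pi$ is a bound support of the
constraint, and the value removed is not $\pi(W)$. This proves the claim.

In particular, $T_c$ keeps the value $\pi(T_c)=t_{ic}$. This contradicts the
choice of the run.
\myqed

\subsection{Tests for \nvalue and its two halves}

\begin{mytheorem}\label{thm:lower}
Consider a decomposition of \nvalue or of \atmost into constraints of arity at
most $r$, with arbitrary relations and arbitrary finite domains for the
introduced variables. If enforcing BC or RC on its constraints achieves BC on the
global constraint, then its size is at least
\[
\frac{nm}{90\,r^2\log^2 n}.
\]
When $d\geq n^2$, the same holds for \atleast and for \alldiff.
\end{mytheorem}
\myproof
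Let $q=\lfloor m/2\rfloor$, $\rho=n-q$ and $T_c=X_{\rho+c}$. Then $q\geq m/3$ and
$\rho\geq n/2$. By (T1), a decomposition that achieves BC must remove $t_{ic}$
from $T_c$ in each test. By Lemma \ref{lem:tests}, it is therefore enough to give
a system of tests. Variables that a test does not mention have the domain
$[1,d]$.

For \nvalue and \atmost, let $D_{ic}$ be given by
\[
X_i=2c,\qquad N=q,\qquad T_{c'}\in[2c'-1,2c']\ \mbox{ for every column } c' .
\]
Setting each $T_{c'}$ to $2c'$, and $X_1,\ldots,X_\rho$ to $2c$, gives a
solution. If instead $T_c=2c-1$, then $X_i$ and $T_1,\ldots,T_q$ take $q+1$
distinct values. This proves (T1). For (T2), set $N=q$, $T_c=2c-1$, and
$T_{c'}=2c'$ for $c'\neq c$. For each row $j$, set $X_j=2f(j)$ if $f(j)$ is
defined, and $X_j=2c-1$ otherwise. As $f$ avoids $c$, this assignment uses
exactly $q$ values. It lies in the domains that (T2) requires.

For \atleast and \alldiff, let $v_{ic}=(c-1)\rho+i$. These values are distinct
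and lie in $[1,\rho q]$. Since $\rho q+n\leq n^2/4+n\leq d$, there are at least
$n$ \emph{spare} values above $\rho q$. Let $D_{ic}$ be given by $X_i=v_{ic}$ and
$T_c\in[v_{ic},d]$, with $N=n$ in the case of \atleast. Giving distinct spare
values to all of $X_1,\ldots,X_n$ except $X_i$ yields a solution, while
$T_c=v_{ic}$ repeats a value. This proves (T1). For (T2), set $T_c=v_{ic}$, set
$X_j=v_{j,f(j)}$ whenever $f(j)$ is defined, and give distinct spare values to
the rest of $X_1,\ldots,X_n$. All $n$ values are different. The assignment lies
in $D_{ic}$ except on $X_i$. It lies in each $D_{j,f(j)}$, because $T_{f(j)}$ has
a spare value.
\myqed

\begin{mycorollary}
For bound consistency, \nvalue, \atmost, \atleast and \alldiff are
algorithmically global with respect to space.
\end{mycorollary}
\myproof
Each of them has a polynomial time BC propagator that uses $O(n)$ integers. To
test a bound, narrow its variable to that value. Then compute the least and the
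greatest value of $\card(X)$ within the ranges by the standard greedy algorithms
\cite{beldiceanu,glover}, and compare them with the bounds of $N$ (with $n$, for
\alldiff). For \nvalue, this test is exact by Lemma \ref{lem:split}. On the other
hand, for $d=n^2$, Theorem \ref{thm:lower} shows that a decomposition needs
$\Omega(n^2/\log^2 n)$ constraints. For \nvalue and \atmost, $d=n$ is enough.
\myqed

Theorem \ref{thm:lower} extends to encodings with long clauses or linear
inequalities, if each is counted by its length. An inequality
$\sum_{j=1}^k a_jW_j\leq a$ can be replaced by the ternary inequalities
$P_{j-1}+a_jW_j\leq P_j$, with $P_0=0$ and $P_k=a$, and these derive the same
bounds on the $W_j$.

The factor $m$ in Theorem \ref{thm:lower} cannot be replaced by $d$, because
$(n+1)^2$ binary constraints always suffice if domains may be exponentially
large. To see this, we adapt the hidden variable encoding \cite{rossi}. For each
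of the $n+1$ original variables $Z$, list all the solutions by non-decreasing
value of $Z$, and introduce an index $I_Z$ into this list. Constrain each original
variable to take its value in solution number $I_Z$. When these constraints are
BC, the solutions numbered $\min(I_Z)$ and $\max(I_Z)$ are bound supports. By the
order of the list, they give $Z$ the values $\min(Z)$ and $\max(Z)$.

\section{Other related work}

Enforcing domain consistency on \nvalue is NP-hard \cite{complexity}. Polynomial
filtering algorithms were given by Beldiceanu \cite{beldiceanu} and by Bessiere
{\it et al.} \cite{filtering}. The decomposition in \cite{source} builds on
decompositions of \alldiff and of the global cardinality constraint, which count
the variables in every interval and also have size $O(nd^2)$ \cite{alldiffdec}.
Constraints \eqref{eq:mono} to \eqref{eq:total} are a prefix form of the
constraints on repetitions in \cite{source}. Our saving for \atleast comes from
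the way the counts are obtained. Fixing $N=n$ in Theorem \ref{thm:atleast} gives
the same saving for \alldiff.

Sorting networks are a standard way to encode one cardinality constraint into
clauses \cite{een,asin}. We run them on integers, so that one network serves $b$
cardinality constraints. The networks of \cite{aks} have very large constants.
Batcher's networks \cite{batcher} can be used instead, at the price of another
factor $\log m$.

Bessiere {\it et al.} \cite{circuit} relate clausal decompositions to monotone
Boolean circuits, up to polynomial factors, and deduce a super-polynomial lower
bound for domain consistency on \alldiff. Precise linear lower bounds are known
for clausal encodings of the at-most-one constraint \cite{kucera,krapivin}. These
results count clauses, whereas Theorem \ref{thm:lower} charges one unit for a
constraint on integers of any size. Our setting is closer to monotone real
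circuits \cite{pudlak,hakencook}. Lower bounds for such circuits also use the
order that a real-valued gate induces on the inputs. Our argument differs in
that it allows cyclic propagation and relies on there being many variables to
prune.

\section{Conclusions}

We have shown that $O(nd\log m)$ binary and ternary constraints are enough to
enforce bound or range consistency on \nvalue. We have also shown that
$\Omega(nm/\log^2 n)$ constraints of fixed arity are needed, when they are
propagated to bound or range consistency. Up to factors polylogarithmic in $n$,
this determines the least size for \nvalue when $d=O(n)$, and for \atmost for
all $n$ and $d$. A dedicated propagator therefore does save space, although by a
smaller factor than the earlier decomposition suggested.

Our results are theoretical, and we have not tested the decompositions in a
solver. They leave three questions open. When $d$ is much larger than $n$, can
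\nvalue be decomposed into about $n^2$ constraints with domains of polynomial
size? Does the lower bound for \atleast and \alldiff hold already for $d=O(n)$?
Finally, for $d=n$, can a decomposition of \nvalue enforce bound consistency in
much less than cubic time down a branch?

\end{document}
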